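# Distributed Estimation Through Adaptive Consensus Sums in the Presence of Unknown Nonreciprocal Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Scutari, Barbarossa and Pescosolido showed that the ratio of two runs of a self-synchronizing network is free of delay bias. Over nonreciprocal channels, this ratio still weights the sensors unequally. We determine how much of the resulting loss can be recovered when $N$ sensors, with unknown static positive gains, estimate a Gaussian mean from $T$ gain-weighted sums. The sums are noiseless, and their inputs may be nonlinear, randomized and adaptive. The sensors carry distinct labels, forming an unknown subset of $\{1,\dots,2N\}$.

Suppose that the gains are i.i.d., have finite variance, and have a continuous positive density on an interval whose endpoints have ratio larger than three. Then the two-run ratio is asymptotically minimax if and only if $T=o(N)$. Its efficiency is $(\mathbb Ea)^2/\mathbb Ea^2$, which equals $\pi/4$ for Rayleigh gains. For worst-case gains in $[1,\kappa]$, with fixed $\kappa>3$ and $2\le T=o(N)$, the optimal efficiency tends to $4\kappa/(1+\kappa)^2$. For every $\kappa\ge1$ and $2\le T\le N$, the network is worth $N/\kappa+T$ measurements, up to a polylogarithmic factor.

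## 1. Introduction and Motivations

A sensor network should be nearly as accurate as a fusion center holding all of its measurements. Linear consensus achieves this over reciprocal links. Over nonreciprocal links, it weights the measurements by a left eigenvector of the Laplacian, which depends on the channels. Push-sum [3] corrects the weights, but requires each node to know the total weight with which it is heard.

The system of Scutari, Barbarossa and Pescosolido [1] needs no channel knowledge. It is run once on the data and once on a constant input, and the ratio of the two consensus values does not depend on the propagation delays. The eigenvector remains in this ratio and inflates its variance. The journal version [2, Sec. 3.3] removes it through a calibration that takes of order $N$ runs on a strongly connected network. The method of [4] similarly exchanges $N$-dimensional vectors. This leaves a large gap. Could ten runs, or $N^{0.99}$ runs with well-chosen nonlinear inputs, recover part of the loss?

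The earlier results known to us do not answer this question. Fading penalties, including the Rayleigh factor $4/\pi$, were computed for particular multiple-access schemes in [5, 6]. The converse of [7] covers general encoders, but relies on receiver noise and a power constraint. For directed networks, [8] rules out exact averaging by deterministic anonymous nodes that do not know their out-degrees. Closer to our work, Kuhn and Oshman [9] prove that $\varepsilon$-approximate counting with $B$-bit messages takes $\Omega(\min\{N,\varepsilon^{-2}\}/B)$ rounds. These last two results concern a prescribed function of the data, whereas an estimator may use any statistic. Moreover, counting bits says nothing about a noiseless real consensus value.

In this paper we answer the question for all protocols that access the network through gain-weighted sums. Under the assumptions stated in the abstract and detailed below, we prove that: i) no protocol with $o(N)$ sums improves even the leading constant of the two-run ratio, whereas any linear number of sums does; ii) for worst-case gains, the better of the two-run ratio and polling is optimal up to a polylogarithmic factor. The model includes every scheme assembled from the outputs of the procedure of [1], on any connected topology whose nonreciprocity comes from the transmitters. It also includes every slotted protocol on a star.

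## 2. Reaching an Estimate Through Weighted Sums

We first recall what two runs achieve, and then define the class of competing protocols.

### 2.1 Estimate Achievable with Two Runs

Sensor $j=1,\dots,N$ observes $y_j=\xi+w_j$, where the $w_j$ are i.i.d. standard Gaussian. The centralized maximum likelihood (ML) estimate has variance $1/N$. The system of [1] is

$$\dot x_i(t)=g_i+\frac{K}{c_i}\sum_j a_{ij}\big(x_j(t-\tau_{ij})-x_i(t)\big),\tag{1}$$

with $K,c_i>0$, weights $a_{ij}\ge0$ and finite constant delays. On a strongly connected digraph, all the derivatives converge to a common value $\omega^\star(g)$, and [1, Theorem 1 and Remark 3]

$$\frac{\omega^\star(g)}{\omega^\star(\mathbf 1)}=\frac{\sum_j\gamma_jc_jg_j}{\sum_j\gamma_jc_j}.\tag{2}$$

Here $\gamma$ is a positive left null vector of the Laplacian. We refer to one evaluation of (2) as a *call*.

Suppose that $a_{ij}=s_{ij}a_j$, where $(s_{ij})$ is the symmetric weight matrix of a connected graph and $a_j>0$ is the unknown gain of transmitter $j$. Then $a_ia_{ij}=a_ja_{ji}$, so we may take $\gamma_j=a_j$. With $c_j=1$ and $g_j=y_j$, a call returns

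$$\hat\xi_2=\frac{\sum_ja_jy_j}{\sum_ja_j}.\tag{3}$$

Given the gains, this estimate is unbiased, with variance $\sum_ja_j^2/(\sum_ja_j)^2$.

### 2.2 General Protocols

The sensors have distinct labels $\ell_j\in\{1,\dots,2N\}$. Each sensor knows its own label, but not which other labels are in use. The index $j$ serves only for the analysis.

**Definition 1.** A *$T$-step protocol* consists of real Borel functions $f_1,\dots,f_T$ and a Borel estimator $\hat\xi$. At step $t$, all the nodes learn

$$z_t=\sum_{j=1}^Na_j\,f_t(\ell_j,y_j,z_1,\dots,z_{t-1},\Omega),\tag{4}$$

where $\Omega$ is an independent shared random seed. The estimate is a function of $Z=(z_1,\dots,z_T,\Omega)$.

There is no limit on power, precision or computation. Anonymous protocols are included. So is private randomness, since each label can be assigned its own part of $\Omega$.

For i.i.d. gains with law $\mu$, independent of the measurements, we define the *effective number of sensors* $n_\mu(N,T)$ by

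$$\frac1{n_\mu(N,T)}=\inf_{T\text{-step protocols}}\ \sup_{|\xi|\le1,\ \text{labels}}\mathbb E(\hat\xi-\xi)^2 .$$

We define $n_\kappa(N,T)$ in the same way for deterministic gains, taking the supremum also over $(a_j)\in[1,\kappa]^N$. The protocol may depend on $N$, and on $\mu$ or $\kappa$.

### 2.3 Networks Covered by the Model

**Setting I: repeated consensus on any connected topology.** Take $a_{ij}=s_{ij}a_j$ as above, with arbitrary finite delays. Before each of $M$ calls, every node chooses $c_j$ and $g_j$ from its label, its measurement, the seed and the earlier outputs. The estimate is computed from the outputs and the seed. Each output is a ratio of two sums (4), so a $2M$-step protocol simulates the scheme.

**Setting II: arbitrary protocols on a star.** In each of $T$ slots, a hub with no measurement of its own receives $\sum_ja_jx_j$, where $x_j$ is the real symbol sent by sensor $j$. The sensors hear only the hub, over unit-gain links. Whatever the hub sends is a function of the seed and its past receptions. Hence its final estimate is that of a $T$-step protocol. Independent receiver noise can be simulated through $\Omega$.

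## 3. Necessary and Sufficient Conditions for Improving on Two Runs

Our main result identifies exactly when the estimate (3) is asymptotically optimal. All proofs are in the appendices.

**Theorem 1.** *Assume that:* **a1)** *$\mu$ has a density that is continuous and positive on $(\alpha,\beta)$ and zero elsewhere, with $0\le3\alpha<\beta\le\infty$;* **a2)** *$\mathbb Ea^2<\infty$ for $a\sim\mu$. Set*

$$\eta=\frac{(\mathbb Ea)^2}{\mathbb Ea^2}<1 .$$

*Then, for any sequence $T_N\ge2$,*

$$\lim_{N\to\infty}\frac{n_\mu(N,T_N)}N=\eta\quad\text{if and only if}\quad T_N=o(N).$$

*The efficiency $\eta$ is attained by (3).*

For gains that are only known to lie in a given range, we have the following.

**Theorem 2.**

1. *If $\kappa>3$ is fixed and $2\le T_N=o(N)$, then*
$$\lim_{N\to\infty}\frac{n_\kappa(N,T_N)}N=\frac{4\kappa}{(1+\kappa)^2},$$
*and this efficiency is attained by (3).*

2. *There is an absolute constant $C$ such that, for all $\kappa\ge1$ and $2\le T\le N$,*
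$$\max\Big\{\frac N\kappa,\frac T9\Big\}\le n_\kappa(N,T)\le C\Big(\frac N\kappa+T\log^4N\Big).$$

Section 2.3 translates Theorem 1 into a statement on networks.

**Corollary 1.** *Assume* **a1–a2**. *Every scheme with $o(N)$ calls in Setting I, and every protocol with $o(N)$ slots in Setting II, has mean square error at least $(1-o(1))/(\eta N)$ for some labeling and some $|\xi|\le1$.*

**Remark 1: Cost of calibration.** The ML estimate is reachable in $2N+1$ steps. Each label sends a unit pilot alone, and then every sensor sends $y_j/a_j$. By Corollary 1, the linear number of runs used in [2] has the optimal order in Setting I. That order is needed to recover even one percent of the loss.

**Remark 2: Why nonlinearity and feedback do not help.** Consider many triples of sensors with gains of the form $u$, $v$ and $u+v$. We prove that, in aggregate, the posterior mean of the third sensor's noise is nearly the sum of those of the other two. The influence of a sensor is therefore approximately an additive function of its gain, whatever the protocol does. Cauchy's functional equation then makes it proportional to the gain, as in (3).

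**Remark 3: Scope of the assumptions.** The proof needs unused labels, and a gain interval wide enough to contain the triples. We do not determine the sharp constant for $1<\kappa\le3$, or when the set of labels in use is known. In Setting I, the bounds do not cover schemes that also exploit the local transients of (1).

## 4. Examples and Conclusions

**Example 1: Fading and shadowing.** The Rayleigh, Rice, Nakagami and log-normal laws satisfy **a1–a2**, also when conditioned to exceed a hearing threshold. For Rayleigh gains, $\eta=\pi/4$. The penalty $4/\pi$, known for a linear scheme [6], is thus unavoidable with $o(N)$ steps. For log-normal shadowing with a standard deviation of 8 dB, $\eta=\exp(-(0.4\ln10)^2)\approx0.43$.

**Example 2: Uncalibrated transmitters.** If the powers are known only within a range of 40 dB, then $\kappa=100$. In the worst case, a large network using $o(N)$ steps is then worth about 3.9% of its sensors. If $\kappa\ge N$ and $T$ is polylogarithmic in $N$, the whole network is worth only polylogarithmically many sensors.

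In conclusion, the two-run ratio, introduced in [1] to cancel the delays, is also asymptotically minimax against unknown gains under the conditions of Theorem 1. Improving its leading constant requires a number of sums proportional to the size of the network.

## Appendix A. Approximate Additivity

Logarithms are natural, $I$ denotes mutual information, and $\|\cdot\|$ is the $L^2$ norm at a fixed $\xi$. In all converse proofs, the labels are a uniformly random injection, independent of everything else.

The first lemma shows that exact linear measurements reveal little about the support of a vector whose nonzero entries have densities.

**Lemma 1.** *Let $U$ take finitely many values, and let $X\in[0,\Lambda]^n$ with $\Lambda\ge1$. Suppose that, given $U=u$, the vector $X$ vanishes outside a set $S_u$, and its coordinates in $S_u$ are independent with densities at most $1$. Define $\Phi(x)=(z_1,\dots,z_T)$ by $z_t=\langle F_t(z_1,\dots,z_{t-1}),x\rangle$, where the $F_t$ are Borel and $1\le T\le n$. Then*

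$$I(U;\Phi(X))\le T\log(e^2\Lambda n^2/T^2).$$

*Proof.* Let $F(z)$ be the matrix with rows $F_t(z_1,\dots,z_{t-1})$. By induction on $t$, we have $\Phi(x)=z$ if and only if $F(z)x=z$.

*Step 1: every transcript has a sparse explanation.* For $S\subseteq\{1,\dots,n\}$, let $\Delta_S$ be the set of $x\ge0$ supported in $S$ with $\sum_ix_i\le\Lambda n$. Its volume in $\mathbb R^S$ is $(\Lambda n)^{|S|}/|S|!$, where a point of $\mathbb R^\emptyset$ has volume one. Let $G_S$ be the Borel set of those $z$ for which the columns of $F(z)$ in $S$ are linearly independent and $z\in F(z)\Delta_S$.

Given $U=u$ and $z=\Phi(X)$, minimize $\sum_ix_i$ over the vectors $x\ge0$ supported in $S_u$ with $F(z)x=z$. The vector $X$ is feasible, and some optimal solution is basic. Hence $z\in G_S$ for some $S\subseteq S_u$ with $|S|\le T$.

*Step 2: a volume comparison.* We claim that, for every $x'\in\mathbb R^{S^c}$ and every Borel $E\subseteq G_S$,

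$$\operatorname{vol}\{v\in\mathbb R^S:\Phi(v,x')\in E\}\le\operatorname{vol}\{x\in\Delta_S:\Phi(x)\in E\}.\tag{5}$$

With $x'$ fixed, the measurements are adaptive affine queries on $v$. Append the $r=|S|$ coordinate queries at the end. Call a query *new* if its linear part has positive distance $d$ from the span of the earlier linear parts. There are exactly $r$ new queries. Let $\Psi_{x'}(v)\in\mathbb R^r$ list their answers, each divided by its $d$.

The map $\Psi_{x'}$ is a volume-preserving Borel bijection. To see this, use induction on $r$. The first new query does not depend on $v$, so the first coordinate of $\Psi_{x'}$ is $\langle e_1,v\rangle$ plus a constant, for a unit vector $e_1$. On each of its level hyperplanes, the remaining queries form a system of the same kind in dimension $r-1$, with the same distances $d$. Fubini's theorem completes the induction.

Now suppose that $\Phi(v,x')=z\in E$, and choose $x\in\Delta_S$ with $\Phi(x)=z$. Since $z\in G_S$, all new queries occur among the first $T$, and their normalized answers are determined by $z$. Thus $\Psi_{x'}(v)=\Psi_0(x_S)$. The volume-preserving bijection $\Psi_0^{-1}\circ\Psi_{x'}$ therefore maps the left set in (5) into the right one.

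*Step 3: the information bound.* Let $p_u$ be the density of $\Phi(X)$ given $U=u$, with respect to a common dominating measure. Partition $\mathbb R^T$ into sets $E_u$ on which $p_u$ is largest, and put

$$\Gamma=\int\max_up_u=\sum_u\mathbb P(\Phi(X)\in E_u\mid U=u).$$

Comparison with the reference density $\max_up_u/\Gamma$ gives Sibson's bound $I(U;\Phi(X))\le\log\Gamma$.

For $S\subseteq S_u$, the density of $X_S$ given $U=u$ and $X_{S^c}$ is at most $1$. By Step 1, and by (5) applied to $E_u\cap G_S$,

$$\Gamma\le\sum_{|S|\le T}\sum_u\operatorname{vol}\{x\in\Delta_S:\Phi(x)\in E_u\}=\sum_{r\le T}\binom nr\frac{(\Lambda n)^r}{r!}\le\Big(\frac{en}T\Big)^T\Big(\frac{e\Lambda n}T\Big)^T.\qquad\blacksquare$$

The next lemma is a weighted, second-moment form of the correlation bound of Hadar, Liu, Polyanskiy and Shayevitz [10]. We give a direct proof.

**Lemma 2.** *Let $U,V$ be independent and uniform on $\{\pm1\}^m$, and also conditionally independent given $\Pi$. There are $d_i\in[0,1]$ with $\sum_id_i\le2I(U;\Pi)+2I(V;\Pi)$ such that, for every $b\in\mathbb R^m$,*

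$$\Big\|\mathbb E\Big[\sum_ib_iU_iV_i\,\Big|\,\Pi\Big]\Big\|^2\le\sum_ib_i^2d_i .$$

*Proof.* Put $R=\sum_ib_iU_iV_i$, and take innovations in opposite orders:

$$u_i=U_i-\mathbb E[U_i\mid U_{<i},\Pi],\qquad v_i=V_i-\mathbb E[V_i\mid V_{>i},\Pi].$$

Given $\Pi$, the products $u_iv_i$ are centered and pairwise orthogonal. Moreover, $\mathbb E[U_ku_i\mid\Pi]=0$ for $k<i$, and $\mathbb E[V_kv_i\mid\Pi]=0$ for $k>i$. By conditional independence,

$$\mathbb E[Ru_iv_i\mid\Pi]=b_i\,\mathbb E[u_i^2v_i^2\mid\Pi].$$

Bessel's inequality gives $\operatorname{Var}(R\mid\Pi)\ge\sum_ib_i^2\,\mathbb E[u_i^2v_i^2\mid\Pi]$. Since $\mathbb ER^2=\sum_ib_i^2$, the claimed inequality holds with $d_i=1-\mathbb E[u_i^2v_i^2]$.

Both $\mathbb E[u_i^2\mid\Pi]$ and $\mathbb E[v_i^2\mid\Pi]$ lie in $[0,1]$. Hence $d_i\in[0,1]$ and $d_i\le(1-\mathbb Eu_i^2)+(1-\mathbb Ev_i^2)$. By Pinsker's inequality,

$$1-\mathbb Eu_i^2=\|\mathbb E[U_i\mid U_{<i},\Pi]\|^2\le2I(U_i;\Pi\mid U_{<i}).$$

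The same holds for $v_i$ in the reverse order. Summing with the chain rule completes the proof. $\blacksquare$

We can now prove the property described in Remark 2. The use of two parties holding overlapping sets comes from the Gap-Hamming reductions for counting [11, 9].

**Proposition 1.** *Let the gains be independent of each other and of the noise. Suppose that there are $m$ disjoint triples of sensors $(i1,i2,i3)$ whose gains have densities $p_i$, $q_i$ and $p_i*q_i$. Suppose that all the $p_i,q_i$ are bounded by $B$ and supported in $[0,\Lambda/B]$. Then, for every protocol with $1\le T\le N$ steps, every $\xi$ and all $|\theta_i|\le1$,*

$$\Big\|\mathbb E\Big[\sum_i\theta_i(w_{i1}+w_{i2}-w_{i3})\,\Big|\,Z\Big]\Big\|\le9\sqrt T\,L,\qquad L=\log\frac{2e\Lambda N}T.\tag{6}$$

*Proof.* Necessarily $\Lambda\ge1$, so $L>1$.

*Step 1: an equivalent way to generate the network.* Replace triple $i$ with four *positions* $(i,\sigma,\tau)$, where $\sigma,\tau\in\{\pm1\}$. Keep one position for each other sensor. Give the $N+m\le2N$ positions uniformly random distinct labels and independent standard Gaussian noises.

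Independently, draw fair signs $U_i,V_i$ and variables $P_{i\sigma\tau}\sim p_i$ and $Q_{i\sigma\tau}\sim q_i$. Assign to position $(i,\sigma,\tau)$ the gain $X_{i\sigma\tau}+Y_{i\sigma\tau}$, where

$$X_{i\sigma\tau}=P_{i\sigma\tau}\mathbf 1\{\sigma\ne U_i\},\qquad Y_{i\sigma\tau}=Q_{i\sigma\tau}\mathbf 1\{\tau\ne V_i\}.$$

Declare the positions $(-U_i,V_i)$, $(U_i,-V_i)$ and $(-U_i,-V_i)$ to be the sensors $i1$, $i2$ and $i3$. Position $(U_i,V_i)$ has gain zero and represents an unused label. Call its noise $w_{i0}$.

For every value of $(U,V)$, the labels, gains and noises of the $N$ sensors have the required joint law. The $w_{i0}$ are independent of all of these, so $\mathbb E[w_{i0}\mid Z]=0$.

Put $b_i=\sum_{\sigma,\tau}\sigma\tau\,w_{i\sigma\tau}$, which has law $\mathcal N(0,4)$. Then

$$w_{i1}+w_{i2}-w_{i3}=w_{i0}-b_iU_iV_i .$$

It therefore suffices to bound $\|\mathbb E[R\mid Z]\|$ for $R=\sum_i\theta_ib_iU_iV_i$.

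*Step 2: a two-party simulation.* Condition on the collection $W$ consisting of the seed, the labels and noises of all positions, and the gains outside the triples. The $b_i$ are now fixed. The pairs $(U,X)$ and $(V,Y)$ remain independent, with unchanged laws. Equation (4) becomes

$$z_t=\langle F_t,X\rangle+\langle F_t,Y\rangle+o_t,$$

where $F_t$ and $o_t$ are functions of the earlier outputs.

Let $\Pi$ list $\langle F_t,X\rangle$ and $\langle F_t,Y\rangle$ for $t=1,\dots,T$. Then $(W,\Pi)$ determines $Z$. Each entry of $\Pi$ is a function of the earlier entries and of only one of the two pairs. By induction, the pairs are conditionally independent given $\Pi$.

Once $Y$ is also fixed, $\Pi$ is a function of $T$ adaptive linear measurements of $X$. Apply Lemma 1 to $BX$, padded with zeros to dimension $2N$. Since $U$ is independent of $Y$, for every value of $W$ we obtain

$$I(U;\Pi)\le I(U;\Pi\mid Y)\le2TL .$$

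The same bound holds for $V$.

*Step 3: conclusion.* Lemma 2 provides $d_i(W)\in[0,1]$ with $\sum_id_i\le8TL$. Using Jensen's inequality and $b_i^2d_i\le8Ld_i+(b_i^2-8L)_+$, we get

$$\|\mathbb E[R\mid Z]\|^2\le\mathbb E\sum_ib_i^2d_i\le64TL^2+16me^{-L}.$$

The last term comes from $\mathbb P(b_i^2>s)\le2e^{-s/8}$. It is at most $T$, because $m\le N/3$. This proves (6). $\blacksquare$

Finally, we need the van Trees inequality [12] in the following form.

**Lemma 3.** *Let the gains and labels be independent of the noise, with a law that does not depend on $\xi$. If $\|\mathbb E[\sum_jw_j\mid Z]\|^2\le J$ for every $|\xi|\le1$, then*

$$\sup_{|\xi|\le1}\mathbb E(\hat\xi-\xi)^2\ge\frac1{J+\pi^2}.$$

*Proof.* We may assume that $|\hat\xi|\le1$. Give $\xi$ the density $\psi(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Put $S=\psi'(\xi)/\psi(\xi)+\sum_jw_j$. Integrating by parts in $\xi$, with the measurements, gains, labels and seed fixed, gives $\mathbb E[(\hat\xi-\xi)S]=1$.

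In this identity, $S$ may be replaced with $\mathbb E[S\mid Z,\xi]$. The second moment of the latter is at most $\pi^2+J$, because $\mathbb E[\sum_jw_j\mid\xi]=0$. The Cauchy–Schwarz inequality gives the claim. $\blacksquare$

## Appendix B. Proof of Theorem 1

Let $\varphi$ be the density of $\mu$, and put $\lambda=\mathbb Ea/\mathbb Ea^2$. Let

$$\mathcal D=\{(u,v):u>\alpha,\ v>\alpha,\ u+v<\beta\}.$$

Let $\mathcal H$ be the linear span of the bounded functions $(p+q-p*q)/\varphi$, where $p$ and $q$ are uniform densities on compact intervals whose product lies in $\mathcal D$.

**Lemma 4.** *The function $1-\lambda a$ lies in the closure of $\mathcal H$ in $L^2(\mu)$.*

*Proof.* This function is orthogonal to $a$. It thus suffices to show that every $F\in L^2(\mu)$ orthogonal to $\mathcal H$ is a multiple of $a$.

Such an $F$ is locally integrable, and $F(u)+F(v)-F(u+v)$ integrates to zero over every compact rectangle in $\mathcal D$. Hence

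$$F(u)+F(v)=F(u+v)\quad\text{a.e. on }\mathcal D .$$

Applying $\partial_u\partial_v$ in the sense of distributions gives $F(a)=sa+b$ a.e. on $(2\alpha,\beta)$, for some constants $s,b$. Applying $\partial_u$ then gives $F(a)=sa+b'$ a.e. on $(\alpha,\beta-\alpha)$, and the equation forces $b=2b'$. Since $\beta>3\alpha$, these two intervals overlap and cover $(\alpha,\beta)$. Therefore $b=b'=0$. $\blacksquare$

**Converse for $T=o(N)$.** Fix $\varepsilon>0$. Since $\|\lambda a\|_{L^2(\mu)}=\sqrt\eta$, Lemma 4 gives a finite sum

$$h=\sum_k\theta_k\,\frac{p_k+q_k-p_k*q_k}{\varphi}\qquad\text{with}\qquad\|1-h\|_{L^2(\mu)}\le\sqrt\eta+\varepsilon .$$

By **a1**, there is $\nu>0$ such that $\nu\sum_k(p_k+q_k+p_k*q_k)\le\varphi/2$.

We may therefore generate the gains by first drawing i.i.d. *types*. The types $(k,1)$, $(k,2)$ and $(k,3)$ each have probability $\nu$, and their gain densities are $p_k$, $q_k$ and $p_k*q_k$. A residual type accounts for the rest of $\varphi$.

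Set $\vartheta_j=\theta_k/\nu$ for the types $(k,1)$ and $(k,2)$, $\vartheta_j=-\theta_k/\nu$ for the type $(k,3)$, and $\vartheta_j=0$ for the residual type. Bayes' rule gives $\mathbb E[\vartheta_j\mid a_j]=h(a_j)$. Since $Z$ is a function of the labels, gains, noises and seed, conditioning first on these yields

$$\Big\|\mathbb E\Big[\sum_j(1-\vartheta_j)w_j\,\Big|\,Z\Big]\Big\|\le\Big\|\sum_j(1-h(a_j))w_j\Big\|\le\sqrt N(\sqrt\eta+\varepsilon).\tag{7}$$

To handle $\sum_j\vartheta_jw_j$, condition on the types as well as on $Z$, which can only increase the norm. For each $k$, form as many disjoint triples of types $(k,1),(k,2),(k,3)$ as possible. The three counts are binomial with the same mean, so the expected number of unmatched sensors with $\vartheta_j\ne0$ is $O(\sqrt N)$. These sensors contribute $O(N^{1/4})$ to the norm.

The matched sensors are covered by Proposition 1, after dividing the coefficients by $1+\max_k|\theta_k|/\nu$. Together with (7), this gives, for $T\le N$,

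$$\frac1{\sqrt N}\Big\|\mathbb E\Big[\sum_jw_j\,\Big|\,Z\Big]\Big\|\le\sqrt\eta+\varepsilon+C'\sqrt{\frac TN}\,\log\frac{eN}T+C'N^{-1/4}.$$

The constant $C'$ depends only on $\mu$ and $\varepsilon$, and not on $\xi$ or the protocol. Apply Lemma 3, let $N\to\infty$, and then let $\varepsilon\to0$. We obtain $\limsup n_\mu/N\le\eta$.

**Achievability.** Fix $\rho\in[0,1)$. Choose $\lceil2\rho N\rceil$ labels uniformly at random, and let each send a unit pilot alone. The selected sensors learn their gains.

In two further steps, the sensors send $1$ and then $y_j$, scaled by $1/a_j$ if selected and by $\lambda$ otherwise. The ratio of the two sums is (3), with effective gains $\tilde a_j=1$ or $\tilde a_j=\lambda a_j$. Since $\mathbb E\lambda a=\mathbb E(\lambda a)^2=\eta$,

$$\mathbb E\sum_j\tilde a_j=\mathbb E\sum_j\tilde a_j^2=\big(\rho+(1-\rho)\eta+o(1)\big)N .$$

For fixed $\varepsilon>0$, the sum $\sum_j\tilde a_j$ falls below $1-\varepsilon$ times its mean with exponentially small probability. This follows from the Chernoff bounds for the hypergeometric law and for the lower tail of a sum of nonnegative i.i.d. variables. On that event, the conditional variance $\sum_j\tilde a_j^2/(\sum_j\tilde a_j)^2$ is still at most $1$. Hence the mean square error is at most

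$$\frac{1+o(1)}{(\rho+(1-\rho)\eta)N}.$$

Taking $\rho=0$ shows that (3) attains $\eta$ in two steps. If $T_N\ne o(N)$, some fixed $\rho>0$ is affordable along a subsequence, and then $\limsup n_\mu/N>\eta$. $\blacksquare$

## Appendix C. Proof of Theorem 2

**Part 1.** Let $\bar a$ be the average gain. From $(a_j-1)(\kappa-a_j)\ge0$ we get Kantorovich's inequality

$$\frac1N\sum_ja_j^2\le(1+\kappa)\bar a-\kappa\le\frac{(1+\kappa)^2}{4\kappa}\,\bar a^2 .$$

Thus (3) gives $n_\kappa\ge4\kappa N/(1+\kappa)^2\ge N/\kappa$, for every $\kappa\ge1$.

Conversely, $n_\kappa\le n_\mu$ for every law $\mu$ on $[1,\kappa]$. The law with mass $\kappa/(1+\kappa)$ at $1$ and mass $1/(1+\kappa)$ at $\kappa$ has $\eta=4\kappa/(1+\kappa)^2$. It is a weak limit of laws with continuous positive densities on $(1,\kappa)$. Theorem 1 applies to these laws when $\kappa>3$, which proves Part 1.

**Part 2, lower bound.** It remains to prove that $n_\kappa\ge T/9$. Divide the labels into $k=\lfloor T/2\rfloor$ groups of size at most $\lceil2N/k\rceil\le3N/k$, and spend two steps computing (3) within each group.

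At least $k/3\ge T/9$ groups contain a sensor, and these are recognized by their positive denominators. Their estimates are independent and unbiased, with variances at most $1$. Their average has variance at most $9/T$.

**Part 2, upper bound.** Lemma 3 always applies with $J=N$, which settles the cases $\kappa<4$ and $N<8$. Otherwise, let $H\ge1$ be the largest integer such that

$$2^{H+1}\le\kappa\qquad\text{and}\qquad4H2^H\le N .$$

Put $m=\lfloor N/(4H2^H)\rfloor\ge1$, so that $N\le8Hm2^H$.

For $0\le k\le H$, a sensor of *level* $k$ draws its gain independently from the density $p_k$ of a sum of $2^k$ independent uniform variables on $[1,2]$. Then $p_k\le1$ and $p_k*p_k=p_{k+1}$, and $p_k$ is supported in $[2^k,2^{k+1}]\subseteq[1,\kappa]$.

For each $k<H$, create $m2^{H-1-k}$ triples of levels $(k,k,k+1)$, all disjoint. Add $Hm$ sensors of level $H$. This uses at most $3m2^H+Hm\le N$ sensors. Assign level $0$ to the others.

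Since the labels are uniformly random, sensors of the same level are exchangeable jointly with $Z$. Hence $h_k=\mathbb E[w_j\mid Z]$ depends only on the level $k=k(j)$ of sensor $j$. Averaging over $Hm$ sensors of level $H$ gives $\|h_H\|\le(Hm)^{-1/2}$.

Apply Proposition 1 with $B=1$ and $\Lambda=2^H\le N$. Give coefficient $1$ to the triples whose lower level is at least $k$, and coefficient $0$ to the others. The conditional mean in (6) telescopes:

$$\sum_{i=k}^{H-1}m2^{H-1-i}(2h_i-h_{i+1})=m\,(2^{H-k}h_k-h_H).$$

With $D=9\sqrt T\log(2eN^2)$, it follows that

$$\|h_k\|\le2^{k-H}\big((Hm)^{-1/2}+D/m\big),\qquad0\le k\le H .$$

Each of the $H$ families of triples contributes $2m$ to $\sum_j2^{k(j)-H}$. This sum is therefore at most $2Hm+Hm+N2^{-H}\le11Hm$. Consequently,

$$\Big\|\mathbb E\Big[\sum_jw_j\,\Big|\,Z\Big]\Big\|\le11\sqrt{Hm}+11HD .$$

We have $Hm\le N/2^{H+2}$. By the maximality of $H$, this is less than $N/\kappa$ or less than $2(H+1)$. Since $H\le\log_2N$, Lemma 3 gives $n_\kappa\le C(N/\kappa+T\log^4N)$. $\blacksquare$
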